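\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\newtheorem{Definition}[Theorem]{\sc Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed optimal control of a planar hemivariational inequality
with a terraced superpotential and its asymptotic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the optimal control, through the internal energy, of a plane
steady-state heat conduction problem with the nonmonotone law
$-\partial u/\partial n\in\alpha\,\partial j(u)$ on a closed boundary curve.
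If the minimum point of the single-well superpotential $j$ is its only critical
point, the optimal controls are known to converge strongly, as
$\alpha\to\infty$, to the optimal control of a Dirichlet problem. We remove this
assumption and identify the limit problem. On each flat terrace of $j$ the
boundary is insulated, and yet a heat flux $\mu$ appears there in the limit as a
new control. Its exact cost is $M\int\mu\,(u')^2/(u-c)\,d\Gamma$, where $M$ is
the weight of the control, $u'$ is the tangential derivative and $c$ is the edge
of the terrace. We deduce that the optimal controls are strongly compact for all
data if and only if $j$ has no terrace.

\section{Introduction}

Let $\Omega\subset\real^2$ be a bounded Lipschitz domain with outward normal $n$,
and let its boundary be divided into disjoint parts $\Gamma_1$, $\Gamma_2$,
$\Gamma_3$, with $|\Gamma_1|>0$. We suppose that $\Gamma_3$ is a connected
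component of the boundary and a regular real-analytic Jordan curve, for instance
one of the walls in the cross section of a pipe. Given an internal energy
$g\in H=L^2(\Omega)$, a fixed heat flux $q\in L^2(\Gamma_2)$ and a heat transfer
coefficient $\alpha>0$, the temperature $u$ satisfies
\begin{equation}\label{strong}
-\Delta u=g\ \text{ in }\Omega,\qquad u\big|_{\Gamma_1}=0,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\qquad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_3}\in\alpha\,\partial j(u).
\end{equation}
Here $\partial j$ is the Clarke gradient of a locally Lipschitz superpotential
$j\colon\real\to\real$. With the notation
\begin{gather*}
V=H^1(\Omega),\qquad V_0=\{v\in V\mid v=0\text{ on }\Gamma_1\},\\
K=\{v\in V_0\mid v=b\text{ on }\Gamma_3\},\qquad
K_0=\{v\in V_0\mid v=0\text{ on }\Gamma_3\},\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad
L_g(v)=\int_\Omega gv-\int_{\Gamma_2}qv\,d\Gamma,
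\end{gather*}
where $b$ is a constant, the weak form of \eqref{strong} is the hemivariational
inequality
\begin{equation}\label{HVI}
u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma\ge L_g(v)
\quad\text{for all }v\in V_0 .
\end{equation}
Its set of solutions is denoted by $T_\alpha(g)$. For $z_d\in H$ and $M>0$,
Gariboldi and Tarzia \cite{GT} introduced the distributed optimal control problem
\begin{equation}\label{OPa}
\text{minimize}\quad J(g,u)=\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2
\quad\text{over }g\in H,\ u\in T_\alpha(g).
\end{equation}

Two conditions on $j$ govern the known theory. The sign condition
$j^0(r;b-r)\le0$, together with a growth bound, gives solutions of \eqref{HVI},
see \cite[Theorem~4]{GMOT}, and optimal pairs of \eqref{OPa}, see
\cite[Theorem~2]{GT}. The second condition, called $(H_1)$, says that $b$ is the
only critical point of $j$. Under it, the optimal pairs converge strongly, as
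$\alpha\to\infty$, to the optimal pair for the Dirichlet condition $u=b$ on
$\Gamma_3$, see \cite[Theorem~3]{GT}. The quadratic case goes back to
\cite{GT03}. The recent finite element analysis of this limit for the state
equation \cite{BOT} also assumes $(H_1)$.

Simple nonmonotone laws satisfy the sign condition and violate $(H_1)$. An example is
\begin{equation}\label{example}
j(r)=\tfrac12\min\{(r-b)^2,1\},
\end{equation}
which is Newton's law of cooling, switched off when the temperature gap exceeds
a threshold. This function is constant on $[b+1,\infty)$ and on $(-\infty,b-1]$.
We call such intervals \emph{terraces}.

Our question is what the optimal controls converge to when $(H_1)$ fails. Since
the boundary is insulated when its temperature lies inside a terrace, one might
expect a Neumann problem with a state constraint. This is not the case. The flux
$\mu=-\partial u/\partial n$ of a limit state is restricted only in sign, so it
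acts as a boundary control, and the limit cost is
\begin{equation}\label{limitcost}
\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2
+M\int_{\Gamma_3}\frac{\mu\,(u')^2}{u-c}\,d\Gamma .
\end{equation}
Here $u'$ is the derivative with respect to arc length and $c$ is the end of the
terrace nearest to $b$. The limit problem depends on $j$ only through $b$ and the
set of critical points.

The construction behind \eqref{limitcost} is as follows. The temperature on
$\Gamma_3$ stays in the terrace except on very short arcs, whose number is of
order $\log\alpha$. On these arcs it has spikes which cross the level $c$ and
carry all the flux. A spike can rest only where the surrounding temperature has
no tangential slope. The control must therefore flatten the temperature around
each spike, and the last term of \eqref{limitcost} is the least price of doing so.

We use the variational convergence of control problems of \cite{BDM}. The new
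term recalls the strange term of Cioranescu and Murat \cite{CM}, which also
arises in control problems on perforated domains \cite{PS}. There the holes are
given, whereas here the data have no microstructure and the optimization creates
it. The equilibrium condition for many spikes is analogous to the condition on
limiting vorticities of Sandier and Serfaty \cite{SS}, and a single spike solves
a fractional plasma problem, for which see \cite{CGHMV}. Other borrowed ideas are
credited where they are used. We have not found the term in \eqref{limitcost} in
the literature.

Section~\ref{Prel} contains the hypotheses and reduces \eqref{HVI} to an equation
on $\Gamma_3$. In Section~\ref{OCP} we formulate the limit control problem and
prove matching lower and upper bounds for the cost of reaching a limit state. In
Section~\ref{Asym} we obtain the convergence of the optimal pairs, and we
characterize the superpotentials for which the limit is the Dirichlet problem and
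those for which the convergence is strong.

\section{Preliminaries}\label{Prel}

We need the notions of \cite{C} only for functions of one variable.

\begin{Definition}
For a locally Lipschitz function $j\colon\real\to\real$ we put
\[
j^0(r;s)=\limsup_{t\to r,\ \lambda\to0^+}\frac{j(t+\lambda s)-j(t)}{\lambda},
\qquad
\partial j(r)=\{\xi\mid \xi s\le j^0(r;s)\text{ for all }s\in\real\}.
\]
The critical set of $j$ is $Z=\{r\mid 0\in\partial j(r)\}$.
\end{Definition}

The sets $\partial j(r)$ are nonempty compact intervals, the graph of
$\partial j$ is closed, and $j^0(r;s)=\max\{\xi s\mid\xi\in\partial j(r)\}$.
The following two hypotheses are assumed in the whole paper.

\medskip\noindent
$\underline{H(j)}$: $j$ is locally Lipschitz, $|\partial j(r)|\le c_0+c_1|r|$,
and $j^0(r;b-r)\le0$ for all $r\in\real$.

\medskip\noindent
$\underline{(H_2)}$: (a) $\partial j(r)$ is a singleton for a.e.\ $r$;

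\smallskip\noindent
(b) for each $c\in Z$ there are $k_0,\delta>0$ and $\theta\in(0,1)$ such that
\[
|\xi|\ge k_0|j(r)-j(c)|^\theta\quad\text{whenever }|r-c|\le\delta,\
\xi\in\partial j(r).
\]

Hypothesis $H(j)$ is that of \cite{GT,GMOT}, for $j$ independent of the space
variable. Hypothesis $(H_2)$ is a regularity condition, and (b) is the
\L ojasiewicz inequality, cf.\ \cite{BDL}. One-sided Taylor expansions show that
$(H_2)$ holds if $j$ is analytic on each closed interval of a locally finite
partition of $\real$, as in \eqref{example}. We do \emph{not} assume

\medskip\noindent
$\underline{(H_1)}$: $j^0(r;b-r)=0$ only for $r=b$.

\medskip
By $H(j)$ we have $\xi(r-b)\ge0$ for $\xi\in\partial j(r)$. Thus $j$ is
nonincreasing to the left of $b$ and nondecreasing to the right, $b\in Z$, and
$(H_1)$ means $Z=\{b\}$. The set $Z$ is closed, and by $(H_2)$(a) the function
$j$ is constant on each of its connected components. The component $I_0$ which
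contains $b$ is the set of minimum points of $j$, and so
\begin{equation}\label{signI0}
\xi\,(s-r)\le0\quad\text{for all }s\in I_0,\ r\in\real,\ \xi\in\partial j(r).
\end{equation}
For any other component $I$, let $c_I$ be its point nearest to $b$. A
\emph{terrace} is a component $I\ne I_0$ which is not a single point. In the
proofs we may suppose $c_I>b$, by changing $(j(r),b,q,z_d,g,u)$ into
$(j(-r),-b,-q,-z_d,-g,-u)$.

The derivative of an absolutely continuous function $v$ vanishes a.e.\ on the
preimage of a null set. Hence $(H_2)$(a) gives the chain rule
\begin{equation}\label{chain}
(j\circ v)'=\xi\,v'\ \text{ a.e.,}\quad\text{whenever }\xi\in\partial j(v)\text{ a.e.}
\end{equation}

Let $\cS$ be the set of pairs $(g,u)\in H\times V_0$ such that $a(u,v)=L_g(v)$
for all $v\in K_0$. It is affine and weakly closed. The \emph{flux}
$\mu\in H^{-1/2}(\Gamma_3)$ of a pair in $\cS$ is defined by
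\begin{equation}\label{flux}
\langle\mu,v\rangle=L_g(v)-a(u,v)\quad\text{for all }v\in V_0 .
\end{equation}

\begin{Lemma}\label{basic}
{\rm(i)} We have $u\in T_\alpha(g)$ if and only if $(g,u)\in\cS$,
$\mu\in L^2(\Gamma_3)$ and $\mu\in\alpha\,\partial j(u)$ a.e.\ on $\Gamma_3$.

\noindent{\rm(ii)} If $(g,u)\in\cS$ and $\langle\mu,u-b\rangle\ge0$, in
particular if $u\in T_\alpha(g)$, then
\[
\|u\|_V^2+\langle\mu,u-b\rangle\le C(1+\|g\|_H^2),
\]
with $C$ independent of the pair and of $\alpha$.
\end{Lemma}

\begin{proof}
Inequality \eqref{HVI} says that $(g,u)\in\cS$ and
$\langle\mu,v\rangle\le\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma$ for all
$v\in H^{1/2}(\Gamma_3)$. The right side is continuous on $L^2(\Gamma_3)$. So
$\mu\in L^2(\Gamma_3)$, and we may take for $\pm v$ any characteristic function.
This gives the inclusion, and the converse is clear. For (ii), fix $v\in K$, test
\eqref{flux} with $u-v$ and use the Poincar\'e inequality.
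\end{proof}

Our statements are invariant under dilations of $\Omega$, with the data rescaled,
so we suppose $|\Gamma_3|=2\pi$. Arc length identifies $\Gamma_3$ with
$\T=\real/2\pi\mathbb Z$. The holomorphic extension of this parametrization,
suitably oriented, maps a thin strip $S=\T\times(0,y_0)$ conformally onto a
collar of $\Gamma_3$ in $\Omega$. We use $z=x+iy\in S$ as a coordinate in the
collar. The area element is $\omega\,dx\,dy$, where $\omega$ is smooth and
positive on $\overline S$ and $\omega(x,0)=1$. A pair in $\cS$ satisfies weakly
\[
-\Delta u=\omega g\ \text{ in }S,\qquad \partial_yu=\mu\ \text{ on }\{y=0\}.
\]
If $v\in H^1(S)$ vanishes near $y=y_0$ and $\Delta v\in L^2(S)$, then
$(g-\omega^{-1}\Delta v,u+v)$ is again in $\cS$. Whenever we modify a state in
the collar, the control is modified in this way. We fix a smooth function
$\chi(y)\in[0,1]$ which equals $1$ near $y=0$ and $0$ near $y=y_0$.

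On $\T$, let $|D|$, $\cH$ and $\cP_y$ be the Fourier multipliers $|k|$,
$-i\operatorname{sgn}k$ and $e^{-|k|y}$. Thus $\cH$ is the Hilbert transform,
with kernel $\frac1{2\pi}\cot\frac x2$, and $\cP_y$ is the Poisson semigroup. We
write $\|\cdot\|_p$ for the norm of $L^p(\T)$ and
$[v]_s^2=2\pi\sum_{k\ne0}|k|^{2s}|\hat v(k)|^2$.

\begin{Lemma}\label{boundary}
For $(g,u)\in\cS$, the distributions
\begin{equation}\label{Fe}
F=|D|u+\mu,\qquad e=-\cH F=u'-\cH\mu
\end{equation}
belong to $H^{1/2}(\T)$. If pairs $(g_n,u_n)\in\cS$ converge weakly to $(g,u)$ in
$H\times V$, then $\mu_n\wto\mu$ in $H^{-1/2}(\T)$, $F_n\wto F$ and $e_n\wto e$
in $H^{1/2}(\T)$, and
\begin{equation}\label{sharp}
\limsup_{n\to\infty}\,[e_n-e]_{1/2}^2\le\frac12\limsup_{n\to\infty}\|g_n-g\|_H^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $f=-\Delta(\chi u)=\chi\omega g-2\chi'\partial_yu-\chi''u$. Testing with
$e^{-|k|y-ikx}$ we get
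\[
\hat F(k)=\int_0^{y_0}e^{-|k|y}\hat f(k,y)\,dy,\qquad\text{hence}\qquad
|k|\,|\hat F(k)|^2\le\frac12\int_0^{y_0}|\hat f(k,y)|^2dy .
\]
So $f\mapsto F$ is bounded from $L^2(S)$ to $H^{1/2}(\T)$, which gives the weak
convergences. This map is compact on functions supported in
$\{y\ge\varepsilon\}$. For small $\varepsilon$ we have $f_n-f=\omega(g_n-g)$ in
$\{y<\varepsilon\}$. Therefore \eqref{sharp} holds with the extra factor
$\sup_{y<\varepsilon}\omega$, which tends to $1$ as $\varepsilon\to0$.
\end{proof}

For a finite measure $\mu\ge0$ on $\T$ and $\varphi\in C^\infty(\T)$, we put
\[
B(\mu,\varphi)=\frac1{4\pi}\iint\big(\varphi(x)-\varphi(t)\big)\cot\frac{x-t}2
\,d\mu(x)\,d\mu(t).
\]
If $\mu\in L^2(\T)$, this equals $\int\varphi\,\mu\,\cH\mu$. The kernel is smooth,
so $B(\cdot,\varphi)$ is continuous under weak convergence of measures. This
symmetrization is a standard device in the theory of vortices.

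The next lemma is the periodic form of a fact from free probability: a measure
with finite free Fisher information has a density in $L^3$. See Voiculescu
\cite{Vo} and the result of Belinschi and Bercovici in \cite[Chapter~8]{MS}. We
include a proof.

\begin{Lemma}\label{L3}
Let $\mu\ge0$ be a finite measure on $\T$ and $\xi\in L^2(\mu)$. If
$B(\mu,\varphi)=\int\varphi\,\xi\,d\mu$ for all $\varphi\in C^\infty(\T)$, then
$\mu\in L^3(\T)$ and $\|\mu\|_3^3\le3\int\xi^2d\mu+2\pi\hat\mu(0)^3$.
\end{Lemma}

\begin{proof}
Let $\rho_y=\cP_y\mu$. The function $\Theta=\rho_y+i\cH\rho_y$ is a power series
in $e^{iz}$ with constant term $\hat\mu(0)$. Since
$\operatorname{Im}\Theta^2=2\rho_y\cH\rho_y$, we have
$\rho_{y+\varepsilon}\cH\rho_{y+\varepsilon}=\cP_y(\rho_\varepsilon\cH\rho_\varepsilon)$.
Letting $\varepsilon\to0$ and using the continuity of $B$, we find
$\rho_y\cH\rho_y=\cP_y(\xi\mu)$. The Cauchy--Schwarz inequality then gives
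$\rho_y(\cH\rho_y)^2\le\cP_y(\xi^2\mu)$. Integrating $\operatorname{Re}\Theta^3$
over $\T$, we obtain
\[
\int\rho_y^3=3\int\rho_y(\cH\rho_y)^2+2\pi\hat\mu(0)^3
\le3\int\xi^2d\mu+2\pi\hat\mu(0)^3 .
\]
It remains to let $y\to0$.
\end{proof}

\section{Optimal control problems}\label{OCP}

We now formulate the problem which replaces the Dirichlet control problem.

\begin{Definition}\label{adm}
Let $\cA_{I_0}$ be the set of pairs $(g,u)\in\cS$ such that $u\in I_0$ a.e.\ on
$\Gamma_3$ and
\begin{equation}\label{VI}
\langle\mu,v-u\rangle\le0\quad\text{for all }v\in V_0
\text{ with }v\in I_0\text{ a.e.\ on }\Gamma_3 .
\end{equation}
On this set we put $R(g,u)=0$. For a component $I\ne I_0$ of $Z$, let $\cA_I$ be
the set of pairs $(g,u)\in\cS$ such that
\[
u|_{\Gamma_3}\in W^{1,3}(\Gamma_3),\quad\mu\in L^3(\Gamma_3),\qquad
u\in I\ \text{ and }\ (c_I-b)\mu\ge0\ \text{ a.e.\ on }\Gamma_3,
\]
and such that the nonnegative quantity
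\[
R(g,u)=\int_{\Gamma_3\cap\{u\ne c_I\}}\frac{\mu\,(u')^2}{u-c_I}\,d\Gamma
\]
is finite. The union of all these disjoint sets is denoted by $\cA$.
\end{Definition}

Condition \eqref{VI} is the Dirichlet condition if $I_0=\{b\}$, and a condition
of Signorini type otherwise. The limit control problem is
\begin{equation}\label{OPinf}
\text{minimize}\quad J_\infty(g,u)=J(g,u)+M\,R(g,u)\quad\text{over }(g,u)\in\cA .
\end{equation}
The two theorems of this section show that $\cA$ is the set of weak limits of
solutions of \eqref{HVI}, and that $2R$ is the least possible defect in the
convergence of their controls.

\begin{Theorem}\label{lower}
Let $\alpha_n\to\infty$ and $u_n\in T_{\alpha_n}(g_n)$, and suppose that
$(g_n,u_n)\wto(g,u)$ in $H\times V$. Then $(g,u)\in\cA$ and
\[
\liminf_{n\to\infty}\|g_n-g\|_H^2\ge2R(g,u).
\]
\end{Theorem}

\begin{proof}
We pass to a subsequence along which $\|g_n-g\|_H^2$ tends to its lower limit
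$\beta$. The proof has five steps.

\smallskip\noindent
\textbf{Step 1.} We show that
\begin{equation}\label{L1}
\|\mu_n\|_1\le C,\qquad\|u_n'\|_2^2\le C\alpha_n .
\end{equation}
By \eqref{Fe}, $u_n\in H^1(\T)$. Since $\mu_n(u_n-b)\ge0$, there is a measurable
$s_n$ with $|s_n|\le1$, $s_n\mu_n=|\mu_n|$ and $s_n(u_n-b)=|u_n-b|$. As in Brezis
and Strauss \cite{BS}, the contractivity of $\cP_y$ in $L^1$ gives
\[
\int s_n|D|u_n=\lim_{y\to0}\frac1y\int s_n\big((u_n-b)-\cP_y(u_n-b)\big)\ge0 .
\]
Hence $\|\mu_n\|_1\le\|F_n\|_1\le C$. The growth condition and
Lemma~\ref{basic}(ii) now give
$\|\mu_n\|_2^2\le C\alpha_n\int|\mu_n|(1+|u_n-b|)\le C\alpha_n$, and the second
bound follows from \eqref{Fe}.

\smallskip\noindent
\textbf{Step 2.} We show that there is a component $I$ of $Z$ such that
\begin{equation}\label{unif}
\max_{\T}\dist(u_n,I)\to0 .
\end{equation}
Let $E\subset\real\setminus Z$ be compact. We claim that $u_n(\T)\cap E=\emptyset$
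for large $n$. Otherwise, along a subsequence, $u_n(x_n)\in E$ and $x_n\to x_0$.
There is $\varepsilon>0$ such that $\xi\tanh(r-b)\ge\varepsilon$ whenever
$\dist(r,E)\le\varepsilon$ and $\xi\in\partial j(r)$. By \eqref{L1},
$|u_n-u_n(x_n)|\le\varepsilon$ on an arc of length $\varepsilon^2/(C\alpha_n)$
around $x_n$. Let $\zeta\ge0$ be Lipschitz, supported in the collar and equal to
$1$ near $x_0$. We test \eqref{flux} with $\zeta\tanh(u_n-b)$ and drop the
nonpositive term which contains $|\nabla u_n|^2$. Since
$\mu_n\tanh(u_n-b)\ge0$, for large $n$ we get
\[
\frac{\varepsilon^3}{C}\le\int_\T\zeta\,\mu_n\tanh(u_n-b)
\le\int_\Omega\big(|g_n|\zeta+|\nabla u_n||\nabla\zeta|\big)\le C\|\zeta\|_V .
\]
Points have zero capacity in the plane, so $\|\zeta\|_V$ can be taken arbitrarily
small. This proves the claim.

The set $u_n(\T)$ is an interval which contains the mean value of $u_n$, and
these means converge. By the claim, their limit lies in $Z$. Let $I$ be its
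component. Each finite endpoint of $I$ is a limit, from outside $I$, of points of
$\real\setminus Z$, and $u_n(\T)$ eventually avoids each of these points. This
gives \eqref{unif}, and $u\in I$ a.e.\ on $\T$.

If $I=I_0$, then \eqref{signI0} gives $a(u_n,v-u_n)\ge L_{g_n}(v-u_n)$ for every
$v$ as in \eqref{VI}. By weak lower semicontinuity, $(g,u)\in\cA_{I_0}$, and the
theorem holds. From now on $I\ne I_0$ and $c=c_I>b$. Then $\mu_n\ge0$ for large
$n$, so $\mu$ is a nonnegative measure and a positive functional on $H^{1/2}(\T)$.

\smallskip\noindent
\textbf{Step 3.} We pass to the limit in the balance of tangential forces. Let
$P_n=\alpha_n(j(u_n)-j(c))$, which vanishes where $u_n\in I$. By \eqref{unif} and
$(H_2)$(b) at the finite endpoints of $I$, we have
$|P_n|\le\varepsilon_n\mu_n$ with $\varepsilon_n\to0$. Hence $\|P_n\|_1\to0$. By
\eqref{chain} and \eqref{Fe},
\[
\mu_n\cH\mu_n+\mu_ne_n=\mu_nu_n'=P_n'\to0\quad\text{in the sense of distributions.}
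\]
Put $\nu_n=\mu_n-\mu$ and $w_n=u_n-u$. For real $\varphi\in C^\infty(\T)$,
Lemma~\ref{boundary} gives
\begin{equation}\label{force}
B(\mu,\varphi)+\langle\mu,\varphi e\rangle
=-\lim_{n\to\infty}\langle\varphi\nu_n,e_n-e\rangle .
\end{equation}
The commutator of $|D|$ with $\varphi$ is bounded on $L^2(\T)$, and both $w_n$
and $F_n-F$ tend to $0$ in $L^2(\T)$. Therefore
$\varphi\nu_n+|D|(\varphi w_n)\to0$ in $L^2(\T)$, and
\begin{align*}
[\varphi\nu_n]_{-1/2}^2&=-\langle\nu_n,\varphi^2w_n\rangle+o(1)\\
&=\langle\mu_n,\varphi^2(u-c)\rangle-\int\varphi^2\mu_n(u_n-c)+o(1)
\le\langle\mu,\varphi^2(u-c)\rangle+o(1).
\end{align*}
The last inequality uses \eqref{L1} and \eqref{unif}. Since $e_n-e$ has mean zero,
\eqref{force} and \eqref{sharp} yield
\begin{equation}\label{key}
\big|B(\mu,\varphi)+\langle\mu,\varphi e\rangle\big|^2
\le\frac\beta2\,\langle\mu,\varphi^2(u-c)\rangle .
\end{equation}

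\smallskip\noindent
\textbf{Step 4.} We prove that $\mu\in L^3(\T)$. Up to a constant, $u$ is the
convolution of $\mu-F$ with $\frac1\pi\log|2\sin\frac x2|$. This kernel is square
integrable and bounded above. As $\mu\ge0$ and $u\ge c$, it follows that
$u\in L^\infty(\T)$. The function $h=1+\|u\|_\infty-u$ satisfies $1\le h\le C$
and $|D|h=\mu-F$. For smooth $v$ we have Picone's inequality
\[
\big(h(x)-h(t)\big)\Big(\frac{v(x)^2}{h(x)}-\frac{v(t)^2}{h(t)}\Big)
\le\big(v(x)-v(t)\big)^2 .
\]
Integrating it against the positive kernel of the quadratic form of $|D|$, we get
$\langle|D|h,v^2/h\rangle\le[v]_{1/2}^2$. Thus
\[
\int v^2d\mu\le C\langle\mu,v^2/h\rangle
\le C\big([v]_{1/2}^2+\|F\|_2\|v\|_4^2\big)\le C\|v\|_{H^{1/2}}^2 .
\]
So $|\langle\mu,\varphi v\rangle|\le C\|\varphi\|_{L^2(\mu)}\|v\|_{H^{1/2}}$,
and by density this holds for $v=e$. Now \eqref{key} gives
$|B(\mu,\varphi)|\le C\|\varphi\|_{L^2(\mu)}$. By the Riesz representation
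theorem and Lemma~\ref{L3}, $\mu\in L^3(\T)$. Consequently
$u'=\cH\mu+e\in L^3(\T)$.

\smallskip\noindent
\textbf{Step 5.} Inequality \eqref{key} can now be written as
\[
\Big(\int\varphi\,\mu\,u'\Big)^2\le\frac\beta2\int\varphi^2\mu\,(u-c),
\]
and it extends to bounded measurable $\varphi$. We choose $\varphi=u'/(u-c)$ on
the set where $u>c$ and $|u'|\le N(u-c)$, and $\varphi=0$ elsewhere. Letting
$N\to\infty$, we obtain $R(g,u)\le\beta/2$.
\end{proof}

For the converse we need an exact spike in the half-plane, with a prescribed
temperature far from its core. We write its equation in the integral form used
for stationary states of aggregation-diffusion equations in
\cite[Lemma~2.8]{CCH}. A fixed point argument in this form requires no
monotonicity or continuity of $\partial j$.

\begin{Lemma}\label{spike}
Let $I$ be a terrace with $c=c_I>b$, let $\theta$ be given by $(H_2)${\rm(b)} at
$c$, and put
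\[
\Lambda=\log\alpha,\qquad\kappa=\frac2{1-\theta},\qquad
\ell=\frac{\Lambda^{\kappa+1}}{\alpha}.
\]
Let $h$ range in a compact subset of $(0,\infty)$. For $\alpha$ large, uniformly
in $h$, there are $\ell_0\in(0,\ell/4]$ and a bounded function $f\ge0$, vanishing
outside $(0,\ell_0)$, such that
\[
U(z)=c+h+\frac1\pi\int\log|z-t|\,f(t)\,dt
\]
has the following properties:
\begin{gather*}
f\in\alpha\,\partial j(U)\ \text{ a.e.\ in }(0,\ell_0),\qquad
U\ge U(0)=c\ \text{ on }\real\setminus(0,\ell_0),\\
\int f=\frac{\pi h}\Lambda+O\Big(\frac{\log\Lambda}{\Lambda^2}\Big).
\end{gather*}
\end{Lemma}

Note that $U$ is continuous, belongs to $H^1_{loc}(\real^2)$, is harmonic for
$y>0$, and satisfies $\partial_yU=f$ at $y=0^+$.

\begin{proof}
\textbf{Step 1.} We set up a fixed point problem. Take $\delta<c-b$ in $(H_2)$(b)
and let $\Phi(w)=j(c)-j(c-w)$ on $[0,\delta]$. Since $c=\min I$, we have
$\Phi(w)>0$ for $w>0$. Moreover $\Phi'\ge k_0\Phi^\theta$ a.e. So $\Phi$ has a
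continuous inverse, which is locally Lipschitz on $(0,\Phi(\delta)]$. On this
interval the map
\[
\psi(p)=\partial j\big(c-\Phi^{-1}(p)\big)
\]
is upper semicontinuous, and its values are intervals contained in
$[k_0p^\theta,k_1]$ for some constant $k_1$.

Put $m_0=\pi h/(2\Lambda)$. Let $\mathcal C$ be the set of pairs
$(m,\xi)\in\real\times L^1(0,1)$ such that
\[
m_0\le m\le4m_0,\qquad
\frac{m_0}{k_1}\le\xi(s)\le\frac{\Lambda^\kappa}{(s(1-s))^\theta}\ \text{ a.e.}
\]
For large $\alpha$ this set is nonempty and convex, and it is compact and
metrizable in the weak topology. For $(m,\xi)\in\mathcal C$ we define
\[
X(s)=\int_0^s\xi,\qquad
p(s)=\frac{m^2}\pi\int_0^s\!\int_s^1\frac{dt'\,dt}{X(t')-X(t)} .
\]
We have $\frac{m_0}{k_1}(t'-t)\le X(t')-X(t)\le C\Lambda^\kappa$ for $t<t'$. Hence
$p$ is continuous on $[0,1]$, $p(0)=p(1)=0$, and
\begin{equation}\label{pbounds}
\frac{s(1-s)}{C\Lambda^{\kappa+2}}\le p(s)\le\frac C\Lambda,\qquad
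\Big|\int_0^1\log X\Big|\le C\log\Lambda .
\end{equation}
In particular $\psi(p(s))$ is defined for $0<s<1$ when $\alpha$ is large. To
$(m,\xi)$ we associate the set of pairs $(\tilde m,\tilde\xi)$, with $\tilde\xi$
measurable, such that
\begin{equation}\label{map}
\tilde m=\frac{\pi h}{\Lambda-\int_0^1\log X},\qquad
\frac m{\max\psi(p(s))}\le\tilde\xi(s)\le\frac m{\min\psi(p(s))}\ \text{ a.e.}
\end{equation}
This set is nonempty and convex. By \eqref{pbounds},
$\tilde m=\pi h/\Lambda+O(\Lambda^{-2}\log\Lambda)$ and
\[
\frac{m_0}{k_1}\le\tilde\xi(s)\le
\frac{C\Lambda^{(\kappa+2)\theta-1}}{(s(1-s))^\theta}.
\]
Since $(\kappa+2)\theta-1<\kappa$, the set is contained in $\mathcal C$ for large
$\alpha$.

If $(m_n,\xi_n)\wto(m,\xi)$ in $\mathcal C$, then $X_n\to X$ pointwise. By
dominated convergence, $p_n\to p$ pointwise and $\int\log X_n\to\int\log X$.
Integrating the inequalities \eqref{map} over measurable sets, and using the upper
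semicontinuity of $\psi$ and Fatou's lemma, we see that our map has a closed
graph. The Kakutani--Fan--Glicksberg theorem \cite{Gl} states that a map with
closed graph from a nonempty compact convex subset of a Hausdorff locally convex
space into its nonempty convex subsets has a fixed point. Let $(m,\xi)$ be one.

\smallskip\noindent
\textbf{Step 2.} We recover the spike. Let $f_1\,dx$ be the image of the measure
$m\,ds$ under $X$, so that $f_1(X(s))=m/\xi(s)$ and $0<f_1\le k_1$ a.e.\ in
$(0,X(1))$. Put
\[
W(z)=\frac1\pi\int\log|z-t|\,f_1(t)\,dt,\qquad
\Pi(x)=\frac1\pi\iint_{t<x<t'}\frac{f_1(t)f_1(t')}{t'-t}\,dt\,dt' .
\]
Then $\Pi\circ X=p$. By \eqref{map}, the function $v=c-\Phi^{-1}(\Pi)$ satisfies
$f_1\in\partial j(v)$ a.e.\ in $(0,X(1))$, and $v(0)=v(X(1))=c$. For
$\varphi\in C_c^\infty(\real)$,
\[
\int\Pi\,\varphi'=\frac1{2\pi}\iint\frac{\varphi(t')-\varphi(t)}{t'-t}
f_1(t)f_1(t')\,dt\,dt'=\int\varphi\,f_1W',
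\]
because $W'$ is the Hilbert transform of $f_1$ on the line. Thus
$\Pi'=-f_1W'\in L^2$, and $v$ is locally absolutely continuous in $(0,X(1))$. On
the other hand $\Pi=j(c)-j(v)$, so $\Pi'=-f_1v'$ by \eqref{chain}. Hence $v'=W'$,
that is, $v=c+W-W(0)$ on $[0,X(1)]$. In particular $W(X(1))=W(0)$. On the rest of
the real line $W$ increases with the distance to this interval, so $W\ge W(0)$
there.

Finally, let $f(t)=\alpha f_1(\alpha t)$ and $\ell_0=X(1)/\alpha$. Then $\int f=m$
and $\ell_0\le\ell/4$ for large $\alpha$. Since $W(0)=\frac m\pi\int_0^1\log X$,
the first equation in \eqref{map} reads $\frac m\pi\Lambda-W(0)=h$. Therefore
$U(z)=c+W(\alpha z)-W(0)$, and all the assertions follow.
\end{proof}

\begin{Theorem}\label{upper}
Let $(g,u)\in\cA$ and $\alpha_n\to\infty$. There exist $g_n\in H$ and
$u_n\in T_{\alpha_n}(g_n)$ such that $(g_n,u_n)\wto(g,u)$ in $H\times V$ and
\[
\lim_{n\to\infty}\|g_n-g\|_H^2=2R(g,u).
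\]
\end{Theorem}

\begin{proof}
Let $(g,u)\in\cA_I$. We write $\alpha$ for $\alpha_n$, and it suffices to consider
large $\alpha$. Step~1 treats the components which are not terraces. Steps~2--5
treat smooth pairs on a terrace, and Step~6 is a density argument.

\smallskip\noindent
\textbf{Step 1.} If $I=I_0$, put $\tilde\jmath=j-j(b)$. If $I=\{c\}$ with $c>b$,
put $\tilde\jmath(r)=j(\max\{r,c\})-j(c)$. In both cases $\tilde\jmath\ge0$,
$\tilde\jmath(u)=0$ on $\T$, and $\langle\mu,v-u\rangle\le0$ for every $v\in V_0$
with $\tilde\jmath(v)=0$ on $\T$. Let $u_\alpha$ minimize over $V_0$ the coercive,
weakly lower semicontinuous functional
\[
\mathcal E(v)=\frac12a(v-u,v-u)-\langle\mu,v-u\rangle+\alpha\int_\T\tilde\jmath(v).
\]
By \eqref{flux} and Fatou's lemma, $u_\alpha$ solves \eqref{HVI} with control $g$
and superpotential $\tilde\jmath$. In the second case $u_\alpha\ge u$, since
otherwise $\max\{u_\alpha,u\}$ would have smaller energy, and
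$\partial\tilde\jmath\subset\partial j$ on $[c,\infty)$. So
$u_\alpha\in T_\alpha(g)$ in both cases.

From $\mathcal E(u_\alpha)\le\mathcal E(u)=0$ we see that $u_\alpha$ is bounded in
$V$ and that each weak limit $v$ has $\tilde\jmath(v)=0$ on $\T$. The same
inequality then gives $\limsup a(u_\alpha-u,u_\alpha-u)\le0$. As $R(g,u)=0$, the
theorem holds with $g_n=g$.

\smallskip\noindent
\textbf{Step 2.} Let now $I$ be a terrace and $c=c_I>b$. Until Step~5 we suppose
that
\begin{equation}\label{smooth}
u\text{ is smooth near }\Gamma_3\text{, up to }\Gamma_3,\qquad
u(\T)\subset\operatorname{int}I,\qquad\mu>0\text{ on }\T .
\end{equation}
We first replace the flux by point sinks. On $\T$ put $h=u-c$ and
$\lambda=\mu/(\pi h)$. Divide $\T$ into $N=\lfloor\Lambda\int\lambda\rfloor$
consecutive arcs $A_i$ on which $\lambda$ has the same integral. Let $x_i$ be
their midpoints and $m_i=\int_{A_i}\mu$. All estimates below are uniform in $i$.
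We have
\begin{equation}\label{mi}
|A_i|=\frac1{\Lambda\lambda(x_i)}+O(\Lambda^{-2}),\qquad
m_i=\frac{\pi h(x_i)}\Lambda+O(\Lambda^{-2}).
\end{equation}
Let $\rho=\frac14\min_i|A_i|$, which is of order $1/\Lambda$, and let $D_i$ be the
half-disc $\{|z-x_i|<\rho,\ y\ge0\}$. Define
\[
G(z)=\frac1\pi\log\Big|2\sin\frac z2\Big|,\qquad
w(z)=\sum_l\int_{A_l}\big(G(z-x_l)-G(z-t)\big)\mu(t)\,dt,
\]
and, in $D_i$,
\[
r_i(z)=u(z)+w(z)-\frac{m_i}\pi\log|z-x_i|,\qquad
h_i=r_i(x_i)-c,\qquad\sigma_i=\partial_xr_i(x_i).
\]
The function $w$ is harmonic for $y>0$ and tends to $0$, with its derivatives,
locally uniformly there. Since $\partial_yG$ is the Poisson kernel, $u-G*\mu$ is
smooth up to $y=0$ and has zero normal derivative. Hence $\partial_y(u+w)=0$ on
$\T\setminus\{x_1,\dots,x_N\}$, the function $r_i$ is smooth in $D_i$, and
$\partial_yr_i=0$ for $y=0$. We claim that
\begin{gather}
|\nabla^2r_i|\le C\Lambda\ \text{ in }D_i,\label{hess}\\
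h_i=h(x_i)+O\Big(\frac{\log\Lambda}\Lambda\Big),\qquad
w(x)=O\Big(\frac{\log\Lambda}\Lambda\Big)\ \text{ if }x\in\T,\
\min_l|x-x_l|\ge\frac\rho2,\label{level}\\
\sigma_i=u'(x_i)+o(1).\label{slope}
\end{gather}

Let $k$ be the cyclic distance between the indices $l$ and $i$. The derivatives of
$G$ of order $p\ge1$ are $O(|z|^{-p})$, where $|z|$ is the distance to the origin
in the cylinder. So the sink at $x_l$, $l\ne i$, contributes $O(\Lambda/k^2)$ to
$\nabla^2r_i$, and the remaining part of $\nabla^2r_i$ is bounded. This proves
\eqref{hess}. At points of $A_i$, the $l$-th term of $w$ is $O(1/(k\Lambda))$ for
$k\ge2$. At the points considered in \eqref{level}, the terms with $k\le1$ are
$O(\Lambda^{-1}\log\Lambda)$, once the logarithm has been subtracted in the case
of $x_i$. This proves \eqref{level}. For \eqref{slope}, we write
\begin{gather*}
\sigma_i-u'(x_i)=\sum_{l\ne i}d_l-\mathrm{p.v.}\!\int_{A_i}G'(x_i-t)\mu(t)\,dt,\\
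d_l=\int_{A_l}\big(G'(x_i-x_l)-G'(x_i-t)\big)\mu(t)\,dt .
\end{gather*}
The principal value is $O(1/\Lambda)$, because $G'$ is odd. Taylor's formula and
$\int_{A_l}(t-x_l)\mu\,dt=O(\Lambda^{-3})$ give $|d_l|\le C/k^2$. For fixed $k$,
\eqref{mi} gives
\[
d_{i\pm k}=\pm\frac{\mu(x_i)}\pi\Big(\log\frac{2k+1}{2k-1}-\frac1k\Big)+o(1).
\]
These terms cancel in pairs, and \eqref{slope} follows.

\smallskip\noindent
\textbf{Step 3.} We insert the spikes. In $D_i$ we move the origin to $x_i$. Let
$U_i$, $f_i$, $\ell_i$ be given by Lemma~\ref{spike} for the value $h_i$, and put
\[
E_i=U_i-c-h_i-\frac{m_i}\pi\log|z|,\qquad Q_i=r_i-c-h_i-\sigma_ix .
\]
By \eqref{mi} and \eqref{level}, $\int f_i=m_i+O(\Lambda^{-2}\log\Lambda)$. Using
also \eqref{hess}, we get
\begin{equation}\label{EQ}
\begin{aligned}
|E_i|+\rho|\nabla E_i|&\le C\Lambda^{-2}\log^2\Lambda
&&\text{for }\rho/2\le|z|\le\rho,\\
|\nabla^pQ_i|&\le C\Lambda|z|^{2-p}&&\text{in }D_i,\quad p=0,1,2 .
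\end{aligned}
\end{equation}

We use two smooth cut-off functions with values in $[0,1]$. The first one,
$\vartheta$, is fixed, and equals $1$ on $[0,\frac12]$ and $0$ on
$[\frac34,\infty)$. The second one is $\zeta(z)=\eta(\log(|z|/\ell))$. Here
$\eta=1$ on $(-\infty,0]$ and $\eta=0$ on $[\tau,\infty)$, with
$\tau=\log(\rho/2\ell)=\Lambda+O(\log\Lambda)$, and
\begin{equation}\label{eta}
\int(\eta')^2=\frac{1+o(1)}\Lambda,\qquad\int(\eta'')^2=O(\Lambda^{-2}).
\end{equation}
Such an $\eta$ is obtained by mollifying a piecewise affine function at unit
scale. We define $u_\alpha=u+\chi w$ outside the half-discs, and
\begin{equation}\label{ansatz}
u_\alpha=u+w+\vartheta\Big(\frac{|z|}\rho\Big)E_i
-\vartheta\Big(\frac{|z|}{2\ell}\Big)Q_i-\sigma_i\,x\,\zeta\qquad\text{in }D_i .
\end{equation}
For $|z|\le\rho/2$ this reads
\begin{equation}\label{inner}
u_\alpha=U_i+\Big(1-\vartheta\Big(\frac{|z|}{2\ell}\Big)\Big)Q_i
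+(1-\zeta)\,\sigma_ix .
\end{equation}
In particular $u_\alpha=U_i$ for $|z|\le\ell$. Hence $u_\alpha\in V_0$ and
$\Delta u_\alpha\in L^2$. Let $g_\alpha$ be the corresponding control, so that
$(g_\alpha,u_\alpha)\in\cS$.

\smallskip\noindent
\textbf{Step 4.} We check that $u_\alpha\in T_\alpha(g_\alpha)$. The cut-off
functions in \eqref{ansatz} are radial, so the flux of $u_\alpha$ is $f_i$ on the
core $(0,\ell_i)$ of the $i$-th spike and is zero elsewhere. On the cores,
Lemma~\ref{spike} gives $f_i\in\alpha\,\partial j(u_\alpha)$. Since $I\subset Z$,
it suffices to prove that $u_\alpha\in I$ on the rest of $\T$.

At distance at least $\rho/2$ from all the $x_i$, we have $u_\alpha=u+o(1)$ by
\eqref{level} and \eqref{EQ}, and \eqref{smooth} applies. Let now $|x|\le\rho/2$.
By \eqref{inner}, $|u_\alpha-U_i|\le C|x|$. Since $U_i\le c+h_i$ there, we get
$u_\alpha\le u(x_i)+o(1)<\sup I$. For the lower bound we distinguish three ranges.
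If $|x|\le\ell$ and $x$ is not in the core, then $u_\alpha=U_i\ge c$. If
$\ell\le|x|\le\Lambda^{-2}$, then
\[
U_i(x)-c=\frac1\pi\int\log\frac{|x-t|}t\,f_i(t)\,dt
\ge\frac{\log3}\pi\int f_i\ge\frac1{C\Lambda},
\]
which exceeds the error $O(\Lambda^{-2})$. If $\Lambda^{-2}\le|x|\le\rho/2$, then
$u_\alpha-c=h_i+o(1)>0$.

\smallskip\noindent
\textbf{Step 5.} We compute the cost. Recall that
$\omega(g_\alpha-g)=-\Delta(u_\alpha-u)$ in $S$. The term $\Delta(\chi w)$ tends
to $0$ uniformly. The functions $E_i$ are harmonic, so by \eqref{EQ} the terms
which contain them are $O(\log^2\Lambda)$, on a set of total area $O(1/\Lambda)$.
The terms which contain $Q_i$ are $O(\Lambda)$, on a set of total area
$O(\Lambda\ell^2)$. All these tend to $0$ in $L^2(S)$. There remain the terms
$\sigma_i\Delta(x\zeta)$. In polar coordinates, and by \eqref{eta},
\[
\Delta(x\zeta)=\frac x{|z|^2}(2\eta'+\eta''),\qquad
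\int_{D_i}|\Delta(x\zeta)|^2=\frac\pi2\int(2\eta'+\eta'')^2
=\frac{2\pi+o(1)}\Lambda .
\]
Since $\omega\to1$ uniformly on the half-discs, \eqref{mi} and \eqref{slope} give
\[
\|g_\alpha-g\|_H^2=\frac{2\pi}\Lambda\sum_iu'(x_i)^2+o(1)
\longrightarrow2\pi\int_\T\lambda\,(u')^2=2R(g,u).
\]
The total area of the half-discs tends to $0$, so $g_\alpha\wto g$. The states are
bounded in $V$ by Lemma~\ref{basic}, and $u_\alpha-u\to0$ locally uniformly in
$\Omega$. So $u_\alpha\wto u$, and the theorem is proved under \eqref{smooth}.

\smallskip\noindent
\textbf{Step 6.} Let $(g,u)\in\cA_I$ be arbitrary. We approximate it strongly in
$H\times V$ by pairs which satisfy \eqref{smooth}, without increasing $R$ in the
limit. We use three successive operations.

First, fix $r_0\in\operatorname{int}I$ and let $u^0=(1-\chi)u+\chi\,(r_0+y)$. For
$0<t<1$, the state $u^t=(1-t)u+tu^0$ has flux $(1-t)\mu+t\ge t$, and its trace
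takes values in a compact subset of $\operatorname{int}I$. Since $u'=0$ a.e.\ on
$\{u=c\}$,
\[
R(g^t,u^t)\le R(g,u)+\int_{\{u>c\}}\frac{t\,(u')^2}{(1-t)(u-c)+t(r_0-c)} .
\]
The last integral tends to $0$ with $t$, by dominated convergence. So we may
suppose that $u(\T)\subset\operatorname{int}I$ and that $\mu$ has a positive lower
bound.

Second, replace $u$ by $u+\chi\,(\varrho_\varepsilon*u-u)$, where
$\varrho_\varepsilon$ is a nonnegative mollifier in the variable $x$. Convolution
commutes with $\Delta$, so the pairs converge in $H\times V$. The trace and the
flux are mollified. Hence they keep their bounds and converge in $W^{1,3}(\T)$ and
$L^3(\T)$, and $R$ converges by H\"older's inequality. So we may suppose that the
trace and the flux are smooth.

Third, the function $v=\chi\,(u-u(x,0)-y\mu(x))$ has its Laplacian in $L^2(S)$ and
zero Cauchy data, so $v\in H_0^2(S)$. Take $v_k\in C_c^\infty(S)$ with $v_k\to v$
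in $H^2(S)$. The states $u-v+v_k$ satisfy \eqref{smooth} and have the same trace
and flux as $u$.

A diagonal argument now gives $u_n\in T_{\alpha_n}(g_n)$ with $u_n\to u$ in $H$
and $\limsup\|g_n-g\|_H^2\le2R(g,u)$. These pairs are bounded in $H\times V$ and
satisfy $g_n=-\Delta u_n$ in $\Omega$, so they converge weakly to $(g,u)$.
Theorem~\ref{lower} gives the opposite inequality for the lower limit.
\end{proof}

In particular, a pair on a terrace can be reached with strongly convergent
controls if and only if $\mu\,u'=0$ a.e.\ on $\Gamma_3$. This is the analogue of
the stationarity condition of \cite{SS}, and here it is also sufficient.

\section{Asymptotic behavior of the optimal controls}\label{Asym}

For each $\alpha>0$, let $(g_\alpha,u_\alpha)$ now denote any optimal pair of
\eqref{OPa}. Such a pair exists under $H(j)$, by \cite[Theorem~2]{GT}.

\begin{Theorem}\label{main}
Assume $H(j)$ and $(H_2)$. Then problem \eqref{OPinf} has a solution, and
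\[
\lim_{\alpha\to\infty}J(g_\alpha,u_\alpha)=\min_{\cA}J_\infty .
\]
The optimal pairs are bounded in $H\times V$. If $\alpha_n\to\infty$ and
$(g_{\alpha_n},u_{\alpha_n})\wto(g^*,u^*)$, then $(g^*,u^*)$ solves \eqref{OPinf}
and
\begin{equation}\label{defect}
\lim_{n\to\infty}\|g_{\alpha_n}-g^*\|_H^2=2R(g^*,u^*).
\end{equation}
\end{Theorem}

\begin{proof}
The set $T_\alpha(0)$ is nonempty, by \cite[Theorem~4]{GMOT}. Comparing with one of
its elements and using Lemma~\ref{basic}(ii), we bound first $g_\alpha$ and then
$u_\alpha$. Thus every sequence $\alpha_n\to\infty$ has a subsequence as in the
statement. Whenever $(g_n,u_n)\wto(g,u)$ in $H\times V$, we have
\begin{equation}\label{split}
J(g_n,u_n)=J(g,u)+\frac M2\|g_n-g\|_H^2+o(1).
\end{equation}
We apply this to the optimal pairs, together with Theorem~\ref{lower}, and to the
competitors given by Theorem~\ref{upper} for an arbitrary $(g,u)\in\cA$. We obtain
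$(g^*,u^*)\in\cA$ and
\[
J_\infty(g^*,u^*)\le\liminf_{n\to\infty}J(g_{\alpha_n},u_{\alpha_n})
\le\limsup_{n\to\infty}J(g_{\alpha_n},u_{\alpha_n})\le J_\infty(g,u).
\]
So $(g^*,u^*)$ is optimal. The choice $(g,u)=(g^*,u^*)$ gives the convergence of
the optimal values, and then \eqref{split} gives \eqref{defect}.
\end{proof}

The conclusion of \cite[Theorem~3]{GT} has two parts: the limit is the Dirichlet
problem, and the convergence is strong. We can now say exactly when each part
holds. The proof also shows that the term $MR$ is really present at the optimum.

\begin{Theorem}\label{dichotomy}
Assume $H(j)$ and $(H_2)$.

\noindent{\rm(i)} The optimal states converge in $H$ to the optimal state of the
Dirichlet problem, for all $z_d$ and $M$, if and only if $(H_1)$ holds.

\noindent{\rm(ii)} If $j$ has no terrace, then for all $z_d$ and $M$ the weak
convergence in Theorem~\ref{main} is strong in $H\times V$.

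\noindent{\rm(iii)} If $j$ has a terrace, there are $z_d\in H$ and $M_0>0$ such
that, for $0<M<M_0$, every solution of \eqref{OPinf} has $R>0$. For these data and
any sequence $\alpha_n\to\infty$, the controls $g_{\alpha_n}$ do not converge
strongly in $H$, and the states $u_{\alpha_n}$ do not converge strongly in $V$.
\end{Theorem}

\begin{proof}
\textbf{Step 1.} We prove (i). If $Z=\{b\}$, then \eqref{OPinf} is the Dirichlet
control problem, which is strictly convex, and Theorem~\ref{main} applies.
Conversely, let $c\in Z\setminus\{b\}$. Modifying any pair of $\cS$ in the collar,
we find $(\bar g,\bar u)\in\cS$ with $\bar u=c$ near $\Gamma_3$. Then
$\bar u\in T_\alpha(\bar g)$ for all $\alpha$. For $z_d=\bar u$ we get
\[
\|u_\alpha-\bar u\|_H^2+M\|g_\alpha\|_H^2\le M\|\bar g\|_H^2 .
\]
Suppose that for every $M$ the optimal states had a limit in $K$. These limits
would be bounded in $V$, by Lemma~\ref{basic}(ii), and would tend to $\bar u$ in
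$H$ as $M\to0$. Hence $\bar u\in K$, which is false.

\smallskip\noindent
\textbf{Step 2.} We prove (ii). If there is no terrace, then $R=0$ on $\cA$, and
the controls converge strongly by \eqref{defect}. Writing $(g_n,u_n)$ for the
optimal pairs, we have
\[
a(u_n,u_n-u^*)=L_{g_n}(u_n-u^*)+\int_\T\mu_n(u^*-u_n).
\]
If $(g^*,u^*)\in\cA_{I_0}$, the last integral is nonpositive by \eqref{signI0}.
Otherwise the component is a single point, and the integral tends to $0$ by
\eqref{L1} and \eqref{unif}. In both cases $u_n\to u^*$ in $V$.

\smallskip\noindent
\textbf{Step 3.} We prove (iii). Let $I$ be a terrace with $c_I>b$, and let
$[r_0-\varepsilon,r_0+\varepsilon]\subset\operatorname{int}I$ with
$\varepsilon>0$. Take $(\bar g,\bar u)\in\cS$ with
$\bar u=r_0+\varepsilon\cos x+y$ near $\Gamma_3$. This pair has flux $\bar\mu=1$
and belongs to $\cA_I$. Let $z_d=\bar u$. Suppose that, for a sequence $M_k\to0$,
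problem \eqref{OPinf} has solutions $(g_k,u_k)$ with $R(g_k,u_k)=0$. Then
\[
\|u_k-\bar u\|_H^2+M_k\|g_k\|_H^2\le M_k\big(\|\bar g\|_H^2+2R(\bar g,\bar u)\big).
\]
Lemma~\ref{basic}(ii) applies to all pairs in $\cA$, so
$(g_k,u_k)\wto(\bar g,\bar u)$ in $H\times V$. The mean of $u_k$ on $\T$ tends to
$r_0$, hence $(g_k,u_k)\in\cA_I$ for large $k$. From $R(g_k,u_k)=0$ we get
$\mu_ku_k'=0$ a.e., that is,
\begin{equation}\label{stat}
B(\mu_k,\varphi)=-\int\varphi\,e_k\,\mu_k\quad\text{for all }\varphi\in C^\infty(\T).
\end{equation}
By Lemma~\ref{boundary} and compact embedding, $e_k\to\bar e$ in $L^3(\T)$.
Lemma~\ref{L3} gives
\[
\|\mu_k\|_3^3\le3\|e_k\|_3^2\|\mu_k\|_3+C,
\]
so $\mu_k\wto\bar\mu$ in $L^3(\T)$. We can therefore pass to the limit in
\eqref{stat}, and we obtain $\bar\mu\,\bar u'=0$. But
$\bar\mu\,\bar u'=-\varepsilon\sin x$. This contradiction proves the existence of
$M_0$.

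For $M<M_0$, formula \eqref{defect} excludes the strong convergence of the
controls. If the states converged strongly in $V$, then along a subsequence the
fluxes would converge strongly in $H^{-1/2}(\T)$, by \eqref{Fe}. The right side of
\eqref{force} would then vanish, and the limit would be a solution of
\eqref{OPinf} with $R=0$. This is impossible.
\end{proof}

For the superpotential \eqref{example} we have
$Z=(-\infty,b-1]\cup\{b\}\cup[b+1,\infty)$. The limit problem selects the best of
three regimes: the Dirichlet condition $u=b$; the conditions $u\ge b+1$,
$\mu\ge0$, with the cost \eqref{limitcost} for $c=b+1$; and the conditions
$u\le b-1$, $\mu\le0$, with that cost for $c=b-1$. By
Theorem~\ref{dichotomy}(iii), strong convergence already fails for this law.

\section{Conclusions}

We have identified the limit of the control problems \eqref{OPa}, as the heat
transfer coefficient tends to infinity, without assuming that the superpotential
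has a single critical point. The boundary temperature selects one component of
the critical set. On a terrace, the flux becomes a control with the explicit cost
$MR$, and $2R$ is exactly the defect of strong convergence of the optimal
controls. Hypothesis $(H_1)$ is necessary and sufficient for a Dirichlet limit for
all data, while strong compactness for all data is equivalent to the absence of
terraces.

The proofs use that the domain is planar, that $\Gamma_3$ is a closed analytic
curve, and that $j$ does not depend on the point of $\Gamma_3$. Higher dimensions
and arcs with endpoints are not covered.

\begin{thebibliography}{99}

\bibitem{BOT} P. Bartman-Szwarc, A. Ochal, D.A. Tarzia, Finite element
approximation of a hemivariational inequality for steady-state heat conduction:
double-limit convergence of penalization and discretization, arXiv:2609.35538.

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for
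nonsmooth subanalytic functions with applications to subgradient dynamical
systems, SIAM J. Optim. 17 (2007), 1205--1223.

\bibitem{BS} H. Brezis, W.A. Strauss, Semi-linear second-order elliptic equations
in $L^1$, J. Math. Soc. Japan 25 (1973), 565--590.

\bibitem{BDM} G. Buttazzo, G. Dal Maso, $\Gamma$-convergence and optimal control
problems, J. Optim. Theory Appl. 38 (1982), 385--407.

\bibitem{CCH} V. Calvez, J.A. Carrillo, F. Hoffmann, The geometry of diffusing and
self-attracting particles in a one-dimensional fair-competition regime,
arXiv:1612.08225.

\bibitem{CGHMV} H. Chan, M.d.M. Gonz\'alez, Y. Huang, E. Mainini, B. Volzone,
Uniqueness of entire ground states for the fractional plasma problem,
arXiv:2003.01093.

\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in:
Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, Boston,
1997, 45--93.

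\bibitem{C} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York,
1983.

\bibitem{GMOT} C.M. Gariboldi, S. Mig\'orski, A. Ochal, D.A. Tarzia, Existence,
comparison, and convergence results for a class of elliptic hemivariational
inequalities, arXiv:2106.04702.

\bibitem{GT03} C.M. Gariboldi, D.A. Tarzia, Convergence of distributed optimal
controls on the internal energy in mixed elliptic problems when the heat transfer
coefficient goes to infinity, Appl. Math. Optim. 47 (2003), 213--230.

\bibitem{GT} C.M. Gariboldi, D.A. Tarzia, Distributed optimal control problems for
a class of elliptic hemivariational inequalities with a parameter and its
asymptotic behavior, arXiv:2109.10668.

\bibitem{Gl} I.L. Glicksberg, A further generalization of the Kakutani fixed point
theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3
(1952), 170--174.

\bibitem{MS} J.A. Mingo, R. Speicher, Free Probability and Random Matrices, Fields
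Institute Monographs 35, Springer, New York, 2017.

\bibitem{PS} A.V. Podolskii, T.A. Shaposhnikova, Optimal control and ``strange''
term arising from homogenization of the Poisson equation in a perforated domain
with Robin-type boundary conditions in the critical case (in Russian), Dokl. Ross.
Akad. Nauk Mat. Inform. Protsessy Upr. 495 (2020), 59--64.

\bibitem{SS} E. Sandier, S. Serfaty, Limiting vorticities for the Ginzburg--Landau
equations, Duke Math. J. 117 (2003), 403--446.

\bibitem{Vo} D. Voiculescu, The analogues of entropy and of Fisher's information
measure in free probability theory, I, Comm. Math. Phys. 155 (1993), 71--92.

\end{thebibliography}

\end{document}
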